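# Gaussian partition functions on dual symmetric spaces, and a sharp threshold for their duality on U(N)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heuveline, Said and Mostajeran showed that the Gaussian partition function of the space of $N\times N$ positive definite Hermitian matrices equals $e^{(N^3-N)\sigma^2/6}$ times the normalising constant of a theta distribution on the compact dual $\mathrm U(N)$. We determine how far this duality extends when both spaces carry Gaussian distributions. A simply connected symmetric space of non-positive curvature satisfies such a duality to all orders in $\sigma$ if and only if all its root multiplicities equal 2. On $\mathrm U(N)$, we give explicit lower and upper bounds for the relative error, whose ratio is $1-\kappa$, where $\kappa=\sigma^2e^{N\sigma^2/2}$. The error tends to zero if and only if $\kappa\to0$. For large $N$, the duality therefore breaks down at $N\sigma^2=2\log N-2\log\log N+O(1)$. We describe the breakdown by an explicit Fredholm determinant, and obtain corresponding thresholds for the special orthogonal and symplectic groups.

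## I. Introduction

We first recall the duality of [1] and two questions that it leaves open. We then summarise our answers and their relation to earlier work.

### A. Motivation

The Gaussian distribution on a Riemannian symmetric space $M$ is normalised by the **partition function**

$$Z_M(\sigma)=\int_M e^{-d^2(x,\bar x)/2\sigma^2}\,d\mathrm{vol}(x),$$

which is needed for maximum likelihood estimation of $\sigma$ [2]. Heuveline, Said and Mostajeran [1] suggested that the partition functions of a non-compact space and of its compact dual should be related. For the space $\mathcal P_{\mathbb C}(N)$ of positive definite Hermitian matrices, they proved

$$Z_{\mathcal P_{\mathbb C}(N)}(\sigma)=e^{(N^3-N)\sigma^2/6}\,Z_\Theta(\sigma).\tag{1}$$

Here $Z_\Theta$ normalises a distribution on $\mathrm U(N)$ built from Jacobi's theta function.

This identity concerns one family of spaces, and the distribution on its compact side is not Gaussian. Does it extend to the spaces of most interest in applications, such as real covariance matrices and the Siegel domain? And when can $Z_\Theta$ be replaced by the Gaussian partition function $Z_{\mathrm U(N)}$?

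The second question also arises in lattice gauge theory, where $Z_{\mathrm U(N)}$ is the one-plaquette integral for Manton's action [7]. A saddle-point analysis [8] indicates that this model has no Gross–Witten–Wadia transition [9] at any fixed **'t Hooft parameter** $t=N\sigma^2$. We will find a transition at $t\approx2\log N$.

### B. Outline

Throughout, we write

$$s=\sigma^2,\qquad q=e^{-s},\qquad t=Ns,\qquad \kappa=se^{t/2},\qquad R_N=e^{(N^3-N)s/6}\,\frac{Z_{\mathrm U(N)}(\sigma)}{Z_{\mathcal P_{\mathbb C}(N)}(\sigma)}.$$

An exact duality between Gaussian distributions would mean $R_N=1$. Our main results are these.

1. A simply connected symmetric space of non-positive curvature satisfies the duality to all orders in $\sigma$ exactly when its root multiplicities all equal 2 (Proposition 1).
2. For all $N$ and $\sigma$, we have $(1-\kappa)E_N\le1-R_N\le E_N$, with an explicit $E_N$ (Proposition 2).
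3. $R_N\to1$ if and only if $\kappa\to0$. If $N\to\infty$ and $t=2\log N-2\log\log N+x$ with $x$ fixed, then $R_N\to\Psi(2e^{x/2})$. The function $\Psi$ is explicit and decreases strictly from 1 to 0 (Proposition 5).

Section II proves the classification. Its sufficiency part follows from the known product formula in the complex case, for which see Said [3]. The new part is necessity.

Section III works at finite $N$. The correspondence between Stieltjes–Wigert and Rogers–Szegő ensembles behind (1) is discussed in [4], [5], [6], where the weight on the circle is a theta function. We use the Rogers–Szegő polynomials to measure the effect of replacing that weight by the Gaussian one.

Section IV treats large $N$. Its closest analogue is the Tracy–Widom limit for Wilson's action [10], and we follow [19] in taking the limit of a discrete Fredholm determinant. Our weight has a corner at the cut locus, which leads to a different scale and kernel. We are not aware of an earlier treatment of this transition. Section V covers the orthogonal and symplectic groups.

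## II. Gaussian distributions on dual symmetric spaces

### A. General dual pairs

Let $M$ be a simply connected symmetric space of non-positive curvature, possibly with a Euclidean factor. Let $\mathfrak a$ be a Cartan subspace, identified with its dual by the metric, and let $W$ be the Weyl group. Sums and products over $\lambda$ run over the positive roots, whose multiplicities are $m_\lambda$. Put $m=\sum m_\lambda$ and $\rho=\frac12\sum m_\lambda\lambda$. Recall that if $\lambda$ and $2\lambda$ are both roots, then $m_\lambda$ is even and $m_{2\lambda}$ is odd [13].

A **compact dual** $M^\vee$ is a compact symmetric space with the opposite curvature tensor. The Jacobian $j$ of the exponential map of $M$ is given on $\mathfrak a$ by $\prod(\sinh\lambda/\lambda)^{m_\lambda}$. For $M^\vee$, one replaces $\sinh$ by $\sin$. If $Y$ is a standard Gaussian tangent vector, then

$$z(s):=(2\pi s)^{-\dim M/2}Z_M(\sigma)=\mathbb E\,j(\sigma Y).$$

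This is an entire function of $s$, because $j(\sigma Y)$ is even and entire in $\sigma$ and bounded by $e^{C|\sigma||Y|}$. Discarding the region beyond the injectivity radius gives, for some $\delta>0$,

$$(2\pi s)^{-\dim M/2}Z_{M^\vee}(\sigma)=z(-s)+O(e^{-\delta/s}),\qquad s\to0.\tag{2}$$

**Definition 1.** The pair $(M,M^\vee)$ satisfies the **duality to all orders** if there is a real $c$ such that $Z_M(\sigma)=e^{cs}Z_{M^\vee}(\sigma)(1+O(s^k))$ as $s\to0$, for every $k$.

By (2), this is equivalent to the identity $z(s)=e^{cs}z(-s)$.

**Proposition 1.** *The duality holds to all orders if and only if $m_\lambda=2$ for every root. In that case $c=2|\rho|^2$.*

The proof uses iterated integrals. For words $\mathbf b$ whose letters are non-zero real numbers, define

$$I_\emptyset=1,\qquad I_{(b,\mathbf b)}(\sigma)=\int_0^\sigma e^{-bx^2}I_{\mathbf b}(x)\,dx.$$

If $\mathbf b$ has length $l$, then $I_{\mathbf b}(i\sigma)=i^lI_{-\mathbf b}(\sigma)$. The following lemma is proved in the Appendix.

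**Lemma 1.**

1. *Let $\xi$ be a standard Gaussian vector in a Euclidean space, and let $\epsilon$ be constant on the chambers of a finite arrangement of linear hyperplanes. For every vector $\mu$, the function $\sigma\mapsto\mathbb E\,\epsilon(\xi+\sigma\mu)$ is a linear combination of $I_{\mathbf b}$ whose letters are all positive.*
2. *The $I_{\mathbf b}$ are linearly independent over the ring $\bigoplus_{b\in\mathbb R}\mathbb C(\sigma)e^{b\sigma^2}$.*

*Proof of Proposition 1.* Let $\xi$ be standard Gaussian in $\mathfrak a$, and put $\epsilon=\prod(\operatorname{sign}\lambda)^{m_\lambda}$. In polar coordinates, $z(s)$ is a constant multiple of $\sigma^{-m}P(\sigma)$, where

$$P(\sigma)=\mathbb E\Big[\epsilon(\xi)\prod\big(2\sinh\lambda(\sigma\xi)\big)^{m_\lambda}\Big].$$

The duality to all orders is therefore equivalent to

$$P(\sigma)=i^{-m}e^{c\sigma^2}P(i\sigma).\tag{3}$$

Suppose all $m_\lambda=2$. Two applications of Weyl's denominator formula $\prod2\sinh\lambda=\sum_w\det(w)e^{w\rho}$ give

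$$P(\sigma)=|W|\,e^{s|\rho|^2}\prod2\sinh\big(s\langle\lambda,\rho\rangle\big).$$

Hence (3) holds with $c=2|\rho|^2$.

Conversely, assume (3). Expanding $\prod(2\sinh\lambda)^{m_\lambda}=\sum_\mu c_\mu e^\mu$ gives

$$P(\sigma)=\sum_\mu c_\mu e^{s|\mu|^2/2}G_\mu(\sigma),\qquad G_\mu(\sigma)=\mathbb E\,\epsilon(\xi+\sigma\mu).\tag{4}$$

Each $\mu$ is a signed sum of the roots, counted with multiplicity. If $\mu$ lies in the closed chamber containing $w\rho$, then

$$|\mu|^2\le\sum m_\lambda|\langle\lambda,\mu\rangle|=\langle2w\rho,\mu\rangle.$$

So the longest $\mu$ are exactly the vectors $2w\rho$. We have $c_{2w\rho}=\epsilon(w\rho)$ and $G_{2w\rho}=\epsilon(w\rho)G_{2\rho}$. Their total contribution to (4) is thus $|W|e^{2|\rho|^2s}G_{2\rho}$.

By Lemma 1, the left side of (3) involves only words with positive letters, and the right side only words with negative letters. By independence, every non-empty word has coefficient zero in $P$. The largest exponential in these coefficients shows that $G_{2\rho}$ is constant.

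Now $G_{2\rho}(\infty)=1$ and $G_{2\rho}(0)=\mathbb E\,\epsilon(\xi)$. Hence $\epsilon=1$ almost everywhere, and $m_\lambda+m_{2\lambda}$ is even for each indivisible root. The root system is therefore reduced, with even multiplicities.

We can now write $\prod(2\sinh\lambda)^{m_\lambda/2}=\sum n_\mu e^\mu$, where $n_{-\mu}=(-1)^{m/2}n_\mu$. Since all $G_\mu=1$, (4) gives, as $\sigma\to\infty$,

$$P(\sigma)\sim|W|e^{2|\rho|^2s},\qquad i^{-m}P(i\sigma)\to i^{-m}c_0=\sum n_\mu^2.$$

So (3) forces $c=2|\rho|^2$ and $\sum n_\mu^2=|W|$. The coefficients $n_{w\rho}=\pm1$ already exhaust this sum.

For a simple root $\lambda$, we have $n_{\rho-2\lambda}=-m_\lambda/2\neq0$. If $m_\lambda>2$, then $\rho-2\lambda$ lies strictly between $\rho$ and its reflection $\rho-m_\lambda\lambda$, so it is not in $W\rho$. This is a contradiction. Every root is conjugate to a simple root, so all multiplicities equal 2. ∎

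**Remark 1.** The proposition excludes the Siegel domains, and the real and quaternionic covariance matrices of size $N\ge2$. It also rules out an analogue of (1) on these spaces for any unnormalised density on $M^\vee$ that is uniformly within $O(e^{-\delta/s})$ of the Gaussian one. The theta density on $\mathrm U(N)$ is of this kind.

### B. The spaces of interest

The multiplicities all equal 2 exactly when $M^\vee$ is locally a compact Lie group. We consider the unitary, special orthogonal and compact symplectic groups. Their metrics are normalised by $d^2(x,1)=\sum_{j=1}^r\theta_j^2$, where $\theta_1,\dots,\theta_r\in[-\pi,\pi]$ are the independent eigenangles of $x$.

**Definition 2.** The **duality ratio** of such a group is $R=e^{2|\rho|^2s}Z_{M^\vee}/Z_M$.

Let $J=\prod(2\sin\lambda)^2$ be the Weyl density. The Weyl integration formula and (3) give

$$R=\frac{\int_{[-\pi,\pi]^r}e^{-|\theta|^2/2s}J(\theta)\,d\theta}{\int_{\mathbb R^r}e^{-|\theta|^2/2s}J(\theta)\,d\theta}.\tag{5}$$

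No extra constant appears, since both sides tend to 1 as $s\to0$. In particular $0<R<1$.

For $\mathrm U(N)$ we have $2|\rho|^2=(N^3-N)/6$, so $R=R_N$. Set $\phi=\theta-\pi$, which moves the cut locus to $\phi=0$. For $|\phi|\le\pi$, define

$$g(\phi)=e^{-(\pi-|\phi|)^2/2s},\qquad \vartheta(\phi)=\sum_{k\in\mathbb Z}e^{-(\phi+\pi+2\pi k)^2/2s}=\sqrt{\frac{s}{2\pi}}\sum_{k\in\mathbb Z}(-1)^kq^{k^2/2}e^{ik\phi}.$$

Let $D_N(f)=\det(f_{j-k})_{0\le j,k<N}$, where $f_k$ are the Fourier coefficients of $f$. Folding the denominator of (5) onto the torus and using Andréief's identity, we obtain

$$R_N=\frac{D_N(g)}{D_N(\vartheta)},\qquad Z_{\mathrm U(N)}=\mathrm{vol}(\mathrm U(N))\,D_N(g).\tag{6}$$

We will also use the extremal property

$$\frac{D_{N+1}(f)}{D_N(f)}=\min_p\int_{-\pi}^\pi|p(e^{i\phi})|^2f(\phi)\frac{d\phi}{2\pi},\tag{7}$$

where $p$ runs over monic polynomials of degree $N$. Since $g\le\vartheta$, it gives $R_{N+1}\le R_N$ at fixed $\sigma$.

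## III. Bounds and exact formulas at finite N

### A. A two-sided bound from orthogonal polynomials

Put $\Pi_n=\prod_{k\ge n}\tanh(ks/4)$, so that $\Pi_0=0$.

**Proposition 2.** *For every $N\ge1$ and $\sigma>0$,*

$$(1-\kappa)E_N\le1-R_N\le E_N,\qquad E_N=\frac{s+\kappa}{4\pi^2}\,\Pi_N.$$

The monic orthogonal polynomials for the probability measure $\vartheta\,d\phi/\sqrt{2\pi s}$ are the **Rogers–Szegő polynomials** [14, §1.6]. In terms of $q$-binomial coefficients,

$$\Phi_n(z)=z^nH_n(q^{1/2}/z),\qquad H_n(x)=\sum_{k=0}^n\binom nk_qx^k,\qquad\|\Phi_n\|^2=\prod_{k=1}^n(1-q^k).$$

By (7), they give

$$D_N(\vartheta)=\Big(\frac s{2\pi}\Big)^{N/2}\prod_{k=1}^{N-1}(1-q^k)^{N-k}.\tag{8}$$

We use two identities of Gauss [15], namely $H_n(q^{1/2})=\prod_{k=1}^n(1+q^{k/2})$ and $\Pi_1=\sum_{k\in\mathbb Z}(-1)^kq^{k^2/2}$. The second, together with the two expressions for $\vartheta(0)$, yields

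$$\Pi_1=2\sqrt{\frac{2\pi}s}\,e^{-\pi^2/2s}\sum_{k\ge0}e^{-2\pi^2k(k+1)/s}.\tag{9}$$

**Lemma 2.** *Let $p_n=\Phi_n/\|\Phi_n\|$. For $0\le n<N$ and real $\phi$,*

$$\Big(1-\frac{\kappa\phi^2}{2s^2}\Big)\frac{\Pi_{n+1}}{\Pi_1}\le|p_n(e^{i\phi})|^2\le\frac{\Pi_{n+1}}{\Pi_1}.$$

*Proof.* The first identity of Gauss gives $p_n(1)^2=\prod_{k=1}^n\coth(ks/4)=\Pi_{n+1}/\Pi_1$. Let $L,L'$ be independent random variables that take the value $k$ with probability proportional to $\binom nk_qq^{k/2}$. Then

$$|p_n(e^{i\phi})|^2=p_n(1)^2\,\mathbb E\cos\big(\phi(L-L')\big),$$

and the expectation lies between $1-\phi^2\operatorname{Var}L$ and 1.

The relations $H_n(x)=x^nH_n(1/x)$ and $H_n(x)-H_n(qx)=(1-q^n)xH_{n-1}(x)$ give

$$\mathbb E\,q^{-L}=q^{-n/2},\qquad\mathbb E\,q^L=1-q^{1/2}(1-q^{n/2}).$$

Multiplying these, we find

$$1+s^2\operatorname{Var}L\le\mathbb E\cosh\big(s(L-L')\big)=1+(1-q^{1/2})(q^{-n/2}-1)\le1+\kappa/2.\qquad∎$$

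*Proof of Proposition 2.* Write $x\approx_\varepsilon y$ for $(1-\varepsilon)y\le x\le y$. The upper bounds below always hold. For the lower bounds we may assume $\kappa\le1$, and hence $s\le\kappa\le1$.

Let $T$ be the Gram matrix of $p_0,\dots,p_{N-1}$ for the measure $(\vartheta-g)\,d\phi/\sqrt{2\pi s}$, and let $\tau$ be its trace. Then $0\le T\le I$ and $R_N=\det(I-T)$. Thus $1-\tau\le R_N\le e^{-\tau}$, which gives

$$1-R_N\approx_{\tau/2}\tau.$$

Let $X$ be normal with mean 0 and variance $s$. Unfolding $\vartheta-g$ gives

$$\tau=2\sum_{n<N}\mathbb E\big[\,|p_n(e^{i(X-\pi)})|^2\,;\,X>\pi\big].$$

Conditionally on $X>\pi$, the excess $X-\pi$ is stochastically smaller than an exponential variable of mean $s/\pi$. Its second moment is therefore at most $2s^2/\pi^2$. By Lemma 2,

$$\tau\approx_{\kappa/\pi^2}\frac{2\,\mathbb P(X>\pi)}{\Pi_1}\sum_{n=1}^N\Pi_n.$$

The standard Gaussian tail bounds give $\mathbb P(X>\pi)\approx_{s/\pi^2}\frac s\pi(2\pi s)^{-1/2}e^{-\pi^2/2s}$. For $s\le1$, the sum in (9) lies between 1 and $1+s/100$. Hence

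$$\frac{2\,\mathbb P(X>\pi)}{\Pi_1}\approx_{\kappa/\pi^2+\kappa/100}\frac s{2\pi^2}.$$

Finally, put $y_n=(1+e^{ns/2})/2$. Then $\Pi_n=y_{n-1}(\Pi_n-\Pi_{n-1})$, and summation by parts gives

$$\sum_{n=1}^N\Pi_n=y_{N-1}\Pi_N-\sum_{n=1}^{N-1}(y_n-y_{n-1})\Pi_n.$$

Since $0\le y_n-y_{n-1}\le\kappa/4$, we have $\sum_{n=1}^N\Pi_n\approx_{\kappa/4}y_{N-1}\Pi_N$. Also $2sy_{N-1}\approx_{\kappa/2}s+\kappa$.

These estimates give $\tau\le E_N\le\kappa/2\pi^2$. The relative losses add up to at most

$$\Big(\frac1{4\pi^2}+\frac2{\pi^2}+\frac1{100}+\frac14+\frac12\Big)\kappa<\kappa.\qquad∎$$

### B. An exact formula for $Z_{\mathrm U(N)}$

The lower bound above is uninformative for $\kappa\ge1$, so we turn to Fredholm determinants. For even $f$, the matrix $(f_{j-k})$ commutes with reversal of coordinates. Let $D_N^\pm(f)$ be its determinants on the $\pm1$ eigenspaces of the reversal, so that $D_N=D_N^+D_N^-$.

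**Lemma 3** (Basor and Ehrhardt [12, Propositions 3.3 and 4.1, cases I–IV]). *Let $f=e^V$, where $V$ is real and even and the matrix $(V_{j+k+1})_{j,k\ge0}$ is trace class. Let $b_l$ be the Fourier coefficients of $b(z)=\exp\sum_{k\ge1}V_k(z^{-k}-z^k)$, and let $B_N=(b_{N+j+k+1})_{j,k\ge0}$. Then*

$$D_N^\pm(f)=\exp\Big(\frac N2V_0+\frac12\sum_{k\ge1}kV_k^2\pm\frac12\sum_{k\in N+1+2\mathbb Z}V_k\Big)\det(I\pm B_N).$$

The product of these two formulas is the Borodin–Okounkov–Geronimo–Case identity [11]. For $x>0$, define

$$h_s(x)=\frac{\sin\pi x}\pi\exp\Big(-2\int_0^x\log\Big(\frac2s\sinh\frac{sy}2\Big)dy\Big),\qquad h_0(x)=\frac{\sin\pi x}\pi\Big(\frac ex\Big)^{2x}.$$

Then $|h_s|\le|h_0|$, and $h_s\to h_0$ pointwise as $s\to0$.

**Proposition 3.** *For every $N\ge1$ and $\sigma>0$,*

$$D_N(g)=\exp\Big(-\frac{N\pi^2}{6s}+\frac{\zeta(3)}{s^2}\Big)\det(I-B_N^2),\qquad(B_N)_{jk}=s\int_0^\infty\kappa^{-2x}e^{-(j+k+1)sx}h_s(x)\,dx.$$

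*Proof.* The function $V=\log g$ has $V_0=-\pi^2/6s$ and $V_k=-1/(sk^2)$ for $k\ne0$. The matrix with entries $(j+k+1)^{-2}=\int_0^\infty xe^{-(j+k+1)x}dx$ is positive and has finite trace. So Lemma 3 applies, with

$$b(z)=\exp\frac{\mathrm{Li}_2(z)-\mathrm{Li}_2(1/z)}s.$$

This function is analytic on $\{|z|>1\}\setminus[1,\infty)$ and has continuous boundary values. It is bounded, because $\mathrm{Li}_2(z)+\mathrm{Li}_2(1/z)=-\frac{\pi^2}6-\frac12\log^2(-z)$. For $l\ge1$, we may therefore push the unit circle outwards onto the cut:

$$b_l=\frac1\pi\int_0^\infty e^{-lv}\operatorname{Im}b(e^v+i0)\,dv.$$

On the upper side of the cut, $\mathrm{Li}_2(e^v)-\mathrm{Li}_2(e^{-v})$ vanishes at $v=0$ and has derivative $i\pi-2\log(2\sinh(v/2))$. Substituting $v=sx$ gives

$$b_l=s\int_0^\infty s^{-2x}e^{-lsx}h_s(x)\,dx.$$

Now take $l=N+j+k+1$. ∎

## IV. The large N limit

### A. Fixed 't Hooft parameter

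At fixed $t$, the duality holds to all orders in $1/N$. The next result gives the exact size of what remains.

**Proposition 4.** *Fix $t>0$ and let $\chi_2(x)=\sum_{k\ge1,\ k\text{ odd}}x^k/k^2$. As $N\to\infty$,*

$$1-R_N=\frac{t\sqrt{e^t-1}}{4\pi^2N}\exp\Big(-\frac{4N}t\chi_2(e^{-t/2})\Big)\big(1+O(1/N)\big).$$

*Proof.* Here $\kappa=O(1/N)$. The Euler–Maclaurin formula gives

$$\log\Pi_N=\frac1s\int_t^\infty\log\tanh\frac x4\,dx+\frac12\log\tanh\frac t4+O(s).$$

The integral equals $-4\chi_2(e^{-t/2})$. Apply Proposition 2 and use $(1+e^{t/2})\sqrt{\tanh(t/4)}=\sqrt{e^t-1}$. ∎

### B. The threshold

**Definition 3.** For $\kappa>0$, let $A_\kappa$ be the operator on $L^2(0,\infty)$ with kernel

$$A_\kappa(y,y')=\frac1\pi\int_0^\infty e^{-(y+y')x}\Big(\frac e{\kappa x}\Big)^{2x}\sin(\pi x)\,dx.$$

Put $F(\kappa)=\det(I-A_\kappa^2)$. The **crossover function** is

$$\Psi(\kappa)=\kappa^{-1/12}\exp\big(\kappa^{-2}-\zeta'(-1)\big)\,F(\kappa).$$

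We also write $\eta_s=\prod_{k\ge1}(1-e^{-4\pi^2k/s})$. As $s\to0$, we have $\eta_s^N\to1$ whenever $N=o(e^{4\pi^2/s})$. This includes every limit in which $\kappa$ stays bounded.

**Proposition 5.**

1. *The function $\Psi$ is real analytic on $(0,\infty)$ and decreases strictly from 1 to 0. It satisfies $\Psi(\kappa)\sim e^{-\zeta'(-1)}\kappa^{-1/12}$ as $\kappa\to\infty$, and*
$$(1-\kappa)\frac{\kappa e^{-4/\kappa}}{4\pi^2}\le1-\Psi(\kappa)\le\frac{\kappa e^{-4/\kappa}}{4\pi^2}.\tag{10}$$
2. *As $\sigma\to0$, we have $R_N=\eta_s^{-N}\,\Psi(\kappa)(1+o(1))$, uniformly in $N\ge1$.*
3. *Along any sequence of pairs $(N,\sigma)$, we have $R_N\to1$ if and only if $\kappa\to0$.*

*In particular, let $N\to\infty$ and $t=2\log N-2\log\log N+x$. Then $R_N\to\Psi(2e^{x/2})$ for fixed $x$, and $R_N\to1$ exactly when $x\to-\infty$.*

The proof rests on two lemmas, one for each determinant in (6).

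**Lemma 4.** *The operator $A_\kappa$ is trace class. In trace norm, it is analytic in $\kappa$ and tends to 0 as $\kappa\to\infty$. For each $\kappa_0>0$,*

$$\det(I\pm B_N)-\det(I\pm A_\kappa)\to0\quad\text{as }s\to0,\text{ uniformly for }\kappa\ge\kappa_0.$$

*Proof.* Embed $\ell^2$ isometrically in $L^2(0,\infty)$ as the functions constant on each interval $[js,(j+1)s)$. Let $e_{x,s}$ take the value $e^{-(j+1/2)sx}$ on that interval, and let $e_{x,0}(y)=e^{-xy}$. By Proposition 3,

$$B_N=\int_0^\infty\kappa^{-2x}h_s(x)\,e_{x,s}\otimes e_{x,s}\,dx.$$

The same expression with $s=0$ is $A_\kappa$.

We have $\|e_{x,s}\|^2=s/(2\sinh sx)\le1/2x$. So the integrand has trace norm at most $\frac12(e/\kappa x)^{2x}$, which is integrable. This bound gives the assertions about $A_\kappa$.

Also, $e_{x,s}\to e_{x,0}$ in $L^2$. Since $\kappa^{-2x}\le\kappa_0^{-2x}$, dominated convergence gives $B_N-A_\kappa\to0$ in trace norm, uniformly for $\kappa\ge\kappa_0$. Fredholm determinants are uniformly continuous on sets bounded in trace norm. ∎

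**Lemma 5.** *Let*

$$f_0(t)=-\frac{\pi^2}{6t}+\frac{\zeta(3)-\mathrm{Li}_3(e^{-t})}{t^2}.$$

*As $s\to0$ and $t\to\infty$, at arbitrary relative rates,*

$$\log D_N(\vartheta)=N^2f_0(t)+\tfrac1{12}\log\kappa+\zeta'(-1)+N\log\eta_s+o(1).$$

*Proof.* By (8),

$$\log D_N(\vartheta)=\frac N2\log\frac s{2\pi}+N\sum_{k\ge1}\log(1-q^k)-\sum_{k\ge1}k\log(1-q^k)+\sum_{k\ge1}k\log(1-q^{N+k}).$$

Dedekind's transformation formula [15] and Wright's expansion [16] state that

$$\sum_{k\ge1}\log(1-q^k)=-\frac{\pi^2}{6s}+\frac12\log\frac{2\pi}s+\frac s{24}+\log\eta_s,$$

$$-\sum_{k\ge1}k\log(1-q^k)=\frac{\zeta(3)}{s^2}+\frac1{12}\log s+\zeta'(-1)+o(1).$$

The remaining sum equals

$$-\sum_{l\ge1}\frac{e^{-lt}}{4l\sinh^2(ls/2)}=-\frac{\mathrm{Li}_3(e^{-t})}{s^2}+O(e^{-t}),$$

because $x^{-2}-(2\sinh(x/2))^{-2}$ is bounded. Adding the terms proves the lemma. ∎

*Proof of Proposition 5.* Fix $\kappa_0>0$. Since $e^{-t}=s^2/\kappa^2$, we have $\mathrm{Li}_3(e^{-t})/s^2=\kappa^{-2}+o(1)$ as $s\to0$, uniformly for $\kappa\ge\kappa_0$. Proposition 3 and Lemmas 4 and 5 give, with the same uniformity,

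$$\eta_s^NR_N=\kappa^{-1/12}\exp\big(\kappa^{-2}-\zeta'(-1)+o(1)\big)\big(F(\kappa)+o(1)\big).\tag{11}$$

Hence $R_N\to\Psi(\kappa_*)$ whenever $s\to0$ and $\kappa\to\kappa_*\in(0,\infty)$. Every $\kappa_*$ is reached in this way, by taking $N=\lceil\frac2s\log(\kappa_*/s)\rceil$.

*Part 1.* In this limit, $\log\Pi_N\sim-2\sum_{k\ge N}q^{k/2}\to-4/\kappa_*$. So Proposition 2 gives (10). Analyticity and the behaviour at infinity follow from Lemma 4. Since $R_{N+1}\le R_N$, the function $\Psi$ is non-increasing. Being analytic and non-constant, it is strictly decreasing.

*Part 2.* By Jensen's inequality and Jensen's formula, the minimum in (7) for $f=g$ is at least $e^{V_0}$. Thus $\det(I-B_N^2)$ is non-decreasing in $N$, and $F$ is non-decreasing. By (10), $F$ is positive near 0, so $F\ge F(\kappa_0)>0$ on $[\kappa_0,\infty)$.

Equation (11) now proves the claim for $\kappa\ge\kappa_0$. For $\kappa\le\kappa_0$, both $R_N$ and $\Psi(\kappa)$ are within $\kappa_0$ of 1, and $\eta_s^N\to1$ uniformly. Letting $\kappa_0\to0$ completes this part.

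*Part 3.* If $\kappa\to0$, apply Proposition 2. Conversely, let $R_N\to1$. Then $s\to0$, since $R_N\le R_1=\operatorname{erf}(\pi/\sqrt{2s})$. Suppose that $\kappa\ge\kappa_0$ along a subsequence. Lowering $N$ to $\lceil\frac2s\log(\kappa_0/s)\rceil$ gives $\limsup R_N\le\Psi(\kappa_0)<1$ along it, a contradiction.

For the last statement, $\kappa=te^{t/2}/N$ increases with $t$, and tends to $2e^{x/2}$ for fixed $x$. ∎

**Remark 2.** The term $N^2f_0(t)$ is the planar free energy, since $f_0(t)=\int_0^1(1-x)\log(1-e^{-tx})\,dx$. (The evaluation of this integral in [1] omits $-\pi^2/6t$.) As $\sigma\to0$ and $t\to\infty$, Lemma 5 and Proposition 5 give

$$\log\frac{Z_{\mathrm U(N)}}{\mathrm{vol}(\mathrm U(N))}-N^2f_0(t)=\tfrac1{12}\log\kappa+\zeta'(-1)+\log\Psi(\kappa)+o(1).$$

The first two terms on the right are the genus-one correction predicted by the duality. They are accurate when $\kappa\to0$. When $\kappa\to\infty$, the third term cancels them, and the planar term alone has error $o(1)$.

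**Remark 3.** The scale $\kappa$ has a heuristic explanation. The limiting eigenvalue density of the theta ensemble [5] has a gap around $-1$, of width of order $e^{-t/2}$. The ratio $g/\vartheta$ differs appreciably from 1 only in a window of width $s$ there. The duality fails once the gap shrinks to this window. The corresponding scale $N\approx\frac2s\log\frac1s$ is familiar from the largest part of a random plane partition [20].

## V. The orthogonal and symplectic groups

Put $R_N^\pm=D_N^\pm(g)/D_N^\pm(\vartheta)$. In the variable $\phi$, the Weyl densities of $\mathrm{SO}(2n+1)$, $\mathrm{SO}(2n+2)$ and $\mathrm{Sp}(n)$ are proportional to squared determinants of

$$\{\cos(k-\tfrac12)\phi\}_{k=1}^n,\qquad\{\cos k\phi\}_{k=0}^n,\qquad\{\sin k\phi\}_{k=1}^n,$$

respectively. By (5) and Andréief's identity, the duality ratio of $\mathrm{SO}(N+1)$ is $R_N^+$, and that of $\mathrm{Sp}(n)$ is $R^-_{2n+1}$.

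**Proposition 6.** *Let $N\ge2$ and fix either sign. If $\sigma\to0$ and $\kappa\to\kappa_*\in(0,\infty)$, then $R_N^\pm\to\Psi^\pm(\kappa_*)$, where*

$$\Psi^\pm(\kappa)=2^{\mp1/4}\kappa^{-1/24}\exp\Big(\frac1{2\kappa^2}\mp\frac1\kappa-\frac{\zeta'(-1)}2\Big)\det(I\pm A_\kappa).$$

*This function decreases strictly from 1 to 0. Along any sequence of pairs $(N,\sigma)$, we have $R_N^\pm\to1$ if and only if $\kappa\to0$.*

*Proof.* We first compute $Q_N=D_N^+(\vartheta)/D_N^-(\vartheta)$ by a standard argument (compare [17]). Identify the eigenspaces of the reversal with

$$\mathcal V_N^\pm=\{p:\deg p<N,\ z^{N-1}p(1/z)=\pm p(z)\}.$$

Let $\Phi=\Phi_{N-1}$, $\Phi^*(z)=z^{N-1}\Phi(1/z)$ and $\gamma=\Phi(0)=q^{(N-1)/2}$. Both $\Phi$ and $\Phi^*$ are orthogonal to $z,\dots,z^{N-2}$, and $\langle\Phi^*,\Phi\rangle=\gamma\|\Phi\|^2$. Therefore the component of $(z^{N-1}\pm1)/\sqrt2$ orthogonal to $z\mathcal V^\pm_{N-2}$ is

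$$\frac{\Phi\pm\Phi^*}{\sqrt2(1\pm\gamma)},\qquad\text{with squared norm }\frac{\|\Phi\|^2}{1\pm\gamma}.$$

It follows that

$$Q_N=Q_{N-2}\tanh\frac{(N-1)s}4,\qquad Q_0=1,\qquad Q_1=\sqrt{s/2\pi}.$$

At fixed $s$, the limits of $Q_N$ along even and odd $N$ are $\Pi_1(s)/\Pi_1(2s)$ and $\sqrt{s/2\pi}\,\Pi_1(2s)$. By (9), both are asymptotic to $\sqrt2\,e^{-\pi^2/4s}$ as $s\to0$. The product of the remaining factors $\tanh(ks/4)$, for $k=N+1,N+3,\dots$, tends to $e^{-2/\kappa_*}$. Hence

$$Q_N\sim\sqrt2\,\exp\Big(-\frac{\pi^2}{4s}+\frac2{\kappa_*}\Big).$$

Together with Lemma 5, this gives the asymptotics of $D_N^\pm(\vartheta)=(D_N(\vartheta)Q_N^{\pm1})^{1/2}$. For $V=\log g$, the sum over $N+1+2\mathbb Z$ in Lemma 3 equals $-\pi^2/4s$ for both parities of $N$. Lemmas 3 and 4 now give the stated limit.

We have $R_N^\pm\le1$ and $R_N^+R_N^-=R_N$, so $R_N\le R_N^\pm\le1$. Also $R^\pm_{N+2}\le R_N^\pm$, by the analogue of (7) in $\mathcal V^\pm_{N+2}$. Thus $\Psi^\pm$ is non-increasing and tends to 1 at 0. By Lemma 4, it is analytic and tends to 0 at infinity, so it decreases strictly.

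If $\kappa\to0$, then $R_N^\pm\ge R_N\to1$. Conversely, $R_N^\pm\le\max(R_2^\pm,R_3^\pm)$. This bound is continuous in $s$, is less than 1, and tends to 0 as $s\to\infty$. So $R_N^\pm\to1$ forces $s\to0$. We conclude as in part 3 of Proposition 5, lowering $N$ in steps of two. ∎

## VI. Conclusion

As a relation between Gaussian partition functions, the duality of [1] is limited in two ways. It holds to all orders in $\sigma$ only when the compact dual is locally a Lie group. On $\mathrm U(N)$, $\mathrm{SO}(N+1)$ and $\mathrm{Sp}((N-1)/2)$, it is asymptotically exact precisely when $\sigma^2e^{N\sigma^2/2}\to0$. For $\mathrm U(N)$ and $\sigma\to0$, Proposition 5 supplies the missing factor uniformly in $N$.

We have not treated the threshold for $\mathrm{SU}(N)$ or the spin groups, whose cut loci are different. It also remains to find the corresponding crossover on the compact duals of the real and quaternionic covariance matrices.

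## Appendix: Iterated Gaussian integrals

*Proof of Lemma 1.*

*Part 1.* We use induction on the dimension, the case of dimension zero being trivial. For each hyperplane $H$ of the arrangement, choose a unit normal $\nu_H$. Let $\epsilon_H$ be the jump of $\epsilon$ across $H$ in that direction. It is constant on the chambers of the arrangement induced on $H$. The divergence theorem gives

$$\frac d{d\sigma}\mathbb E\,\epsilon(\xi+\sigma\mu)=\sum_H\frac{\langle\mu,\nu_H\rangle}{\sqrt{2\pi}}\,e^{-\langle\mu,\nu_H\rangle^2\sigma^2/2}\;\mathbb E\,\epsilon_H(\xi_H+\sigma\mu_H),$$

where $\xi_H$ and $\mu_H$ are the projections onto $H$. Terms with $\langle\mu,\nu_H\rangle=0$ vanish. Apply the induction hypothesis and integrate from 0 to $\sigma$.

*Part 2.* We follow the usual argument for independence of iterated integrals (see [18]). Suppose $\sum f_{\mathbf b}I_{\mathbf b}=0$ is a non-trivial relation. Choose it so that the maximal word length $l\ge1$ is smallest. Among such relations, choose one with the fewest terms $r(\sigma)e^{b\sigma^2}I_{\mathbf b}$ of length $l$. After division, we may assume that one of these terms is exactly $I_{(b_0,\mathbf v)}$.

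Differentiation gives a relation with fewer terms of length $l$, which must be trivial. So the $f_{\mathbf b}$ of length $l$ are constants, and

$$f_{\mathbf v}'+\sum_bf_{(b,\mathbf v)}e^{-b\sigma^2}=0.$$

The coefficient $y\in\mathbb C(\sigma)$ of $e^{-b_0\sigma^2}$ in $f_{\mathbf v}$ then satisfies $y'-2b_0\sigma y=-1$. Comparing pole orders shows that $y$ is a polynomial. Since $b_0\neq0$, comparing degrees gives a contradiction. ∎
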